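# LOWER BOUNDS FOR FINDING ONE CRITICAL INDEX IN NEAREST POINT PROBLEMS ON SIMPLICIAL CONES

Claude

*Autonomous unpublished manuscript*

We consider the problem of naming one critical index of a nearest point problem on a simplicial cone of order $n$, when the cone is known in advance. We first count the convex tests needed to certify such an index whenever one exists. Suppose that the generators have unit length and that their Gram matrix satisfies $\|M-I\|\le c/\sqrt n$, with $c$ fixed and $n$ large. If $c<2$, then $n$ tests suffice. If $c>2$, some cones need exponentially many. We also construct cones with $\|M-I\|\le n^{-1/5}$ that need $2^{n-o(n)}$ tests, and show that cones with independent uniform entries need $2^{\Omega(n)}$ with probability tending to one. A different family of cones requires $\Omega(n/\log n)$ adaptive rounds of sign tests, if each round uses polynomially many polynomials of polynomial degree.

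*Key words:* Simplicial Cone, Nearest Point, Linear Complementarity Problem, Critical Index, Convex Cover, Lower Bound.

## 1. Introduction

Let $A$ be a nonsingular matrix of order $n$, let $b\in\mathbb R^n$, and let $N=\{1,\dots,n\}$. Put $M=A^TA$ and $q=-A^Tb$. The point of the cone $\{Az:z\ge0\}$ nearest to $b$ is given by the unique solution of the linear complementarity problem $(q,M)$:

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1}$$

The elements of $J(q)=\{j:z_j>0\}$ are the *critical indices*. One exists exactly when $q\not\ge0$.

Murty and Fathi [12] observed that one critical index reduces the order of the problem by one, and built an algorithm on this reduction. Their Theorem 1 recognizes such an index. In particular, suppose that the projection $\bar x$ of $b$ onto the linear hull of a face lies in that face. If $A_j^T(b-\bar x)>0$ for exactly one column $A_j$, then $j$ is critical. We ask how much a better criterion could achieve, even one designed for the given cone with unlimited preprocessing.

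Call $(C,j)$ a *convex test* for $M$ if $C\subset\mathbb R^n$ is convex and $j\in J(q)$ for every $q\in C$. There is no restriction on how $C$ is described. A family of tests is *complete* if its sets cover $\{q:q\not\ge0\}$. Let $\tau(M)$ be the least size of a complete family. The sets $\{q:J(q)=S\}$ are convex, and every singleton occurs as $J(q)$, so

$$n\le\tau(M)\le2^n-1 .$$

The criterion above gives at most $n2^{n-1}$ polyhedral tests. They form a complete family, as one sees by taking $\bar x$ to be the nearest point in a facet that omits a critical index.

Some matrices need only $n$ tests. If the off-diagonal entries of $M$ are nonpositive, every $j$ with $q_j<0$ is critical (Chandrasekaran [1]). If some $p>0$ satisfies $M_{SS}^{-1}p_S>0$ for all nonempty $S$, an index minimizing $q_j/p_j$ is critical (Pang and Chandrasekaran [15]). These matrices still have $2^n$ different sets $J(q)$. One index can therefore be far simpler to describe than the whole solution.

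Table 1 shows where this saving ends. In its first five rows, $M$ has unit diagonal and $\|M-I\|\le c/\sqrt n$. Throughout, $n$ is large, and $c_0$ is an absolute constant.

**Table 1.** Number of convex tests needed for one critical index

| Matrices | $\tau(M)$ | Theorem |
|---|---|---|
| Fixed $c<2$, every $M$ | $n$ | 1 |
| Fixed $c>2$, worst $M$ | $2^{\Omega(n)}$ | 1 |
| $c_0\le c\le n^{1/5}$, worst $M$ | $2^{n-\Theta(n((\log c)/c)^{2/3})}$ | 2 |
| $c_0\le c\le n^{3/10}$, worst $M$ | $2^{n-O(n((\log c)/c)^{2/3})}$ | 2 |
| $c=n^{3/10}$, an explicit $M$ | $2^{n-O(n^{4/5}\log^{2/3}n)}$ | 2 |
| Independent uniform entries in $A$, with probability $1-o(1)$ | $2^{\Omega(n)}$ | 3 |

Convexity is not the only obstacle. For even $n$, we construct a line along which $J(q)$ is replaced by a disjoint nonempty set at least $2^{n/2}-1$ times. This gives lower bounds for arbitrary polynomial sign tests.

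The earlier exponential bounds known to us concern particular algorithms or entire solution paths. Fathi [4] treated pivoting methods for (1). De Loera, Haddock and Rademacher [2] and Disser and Mosis [3] treated Wolfe's method. Long parametric paths are due to Murty [11], Gärtner, Jaggi and Maria [7], and Mairal and Yu [9]. Length alone does not make one index hard to name: a path through all $2^n-1$ nonempty sets in reflected Gray code order splits into $n$ pieces, each with a common critical index.

On the positive side, safe screening and safe keeping rules [6, 16] give sufficient conditions for fixing the status of a variable. Kosachev [8] characterizes the matrices for which one deletion rule on a simplex is safe. We know of no earlier exponential lower bound that applies to all convex tests for a single index.

Section 2 treats convex tests, and Section 3 treats polynomial tests.

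## 2. Convex tests

### 2.1. Definitions and notation

Throughout, $M=I+E$ is symmetric and positive definite. Norms are Euclidean or spectral, and logarithms have base 2. The vector of ones is $e$, and $e_S$ is the incidence vector of $S$. Positive and negative parts are taken entrywise, so that $E=E^+-E^-$. Since $z-w=-q-Ez$, the solution of (1) satisfies

$$z=(-q-Ez)^+,\qquad w=(-q-Ez)^-. \tag{2}$$

For $0<c\le\sqrt n/2$, let $\mathcal M(n,c)$ be the set of symmetric matrices of order $n$ with unit diagonal and $\|E\|\le c/\sqrt n$. Let $\tau(n,c)$ be the maximum of $\tau(M)$ over this set.

We write $H$ for the binary entropy function and use the bound $\sum_{i\le h}\binom ni\le2^{nH(h/n)}$ for $h\le n/2$.

For $S\subset N$ and $\mu>0$, define

$$q^S=-Me_S+\mu e_{N\setminus S}.$$

The solution for $q^S$ is $z=e_S$, so $J(q^S)=S$.

### 2.2. Some results

When $\mu$ is large, mixing a little of $q^T$ into $q^S$ removes every index of $S\setminus T$ from the solution. The first lemma shows that this can remove a common index of $S$ and $T$ as well.

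**Lemma 1.** *Given $M$, the following holds for all sufficiently large $\mu$. Let $(C,j)$ be a convex test, and let $\mathcal F$ be a nonempty family of sets $T$ with $q^T\in C$. Let $K=\bigcap_{T\in\mathcal F}T$. If $S\in\mathcal F$ satisfies $\|E_{SS}\|\le\rho\le1/2$, then $L=S\setminus K$ satisfies*

$$-\sum_{i\in L}E_{ji}\le1+2\rho^2\sqrt{|L|}. \tag{3}$$

**Proof.** Necessarily $j\in K$, and we may take $\rho=\|E_{SS}\|$. There are finitely many triples $(\mathcal F,S,j)$. It is therefore enough to fix one with $j\in K$ that violates (3), and to find, for all large $\mu$, a convex combination of the $q^T$ at which $j$ is not critical.

Take
$$q=q^S+\mu^{-1/2}\sum_{T\in\mathcal F}(q^T-q^S).$$
For large $\mu$, this is a convex combination in which each $q^T$ has weight at least $\mu^{-1/2}$. As $\mu\to\infty$, we have $q_i\to+\infty$ for $i\notin K$, while $q_K\to\bar q=-(Me_S)_K$.

By continuity of projection, the solution of $(q_K,M_{KK})$ tends to the solution $(\bar w,\bar z)$ of $(\bar q,M_{KK})$. In particular it stays bounded. For large $\mu$, its $z$-part extended by zeros therefore solves $(q,M)$.

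Put $d=\bar z-e$. By (2), $\bar z=u^+$ and $\bar w=u^-$, where
$$u=e+E_{KL}e-E_{KK}d .$$
Since $|u_i^+-1|\le|u_i-1|$, we get $\|d\|\le\rho\sqrt{|L|}+\rho\|d\|$, and hence $\|d\|\le2\rho\sqrt{|L|}$. Thus
$$u_j\le1+\sum_{i\in L}E_{ji}+2\rho^2\sqrt{|L|}<0 .$$
So $\bar w_j>0$, and $j\notin J(q)$ for large $\mu$. ∎

**Lemma 2.** *Let $a>0$, $0<\rho\le1/2$ and $h>0$ satisfy*

$$ax>1+2\rho^2\sqrt x\quad\text{for all }x>h. \tag{4}$$

*Suppose that each row of $M$ has at least $\nu$ off-diagonal entries that are at most $-a$. Let $S$ contain each index independently with probability $p\in(0,1)$, and let $\pi$ be the probability that $S\ne\emptyset$ and $\|E_{SS}\|\le\rho$.*

(i) *If $p=1/2$ and $h\le n/2$, then $\tau(M)\ge\pi\,2^{\nu-nH(h/n)}$.*

(ii) *If $p\nu\ge h+2\beta n$ with $\beta>0$, then $\tau(M)\ge\pi\min\{p^{-\beta n},\exp(2\beta^2n)\}$.*

**Proof.** Choose $\mu$ as in Lemma 1. Call $T$ *admissible* if $T\neq\emptyset$ and $\|E_{TT}\|\le\rho$. A complete family covers $q^T$ for every admissible $T$. By the union bound, it suffices to bound, for one test $(C,j)$, the probability that $S$ is admissible and $q^S\in C$.

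Let $R=\{i\ne j:M_{ji}\le-a\}$, and condition on $S\setminus R=U$. Let $\mathcal F$ consist of the admissible $T$ with $T\setminus R=U$ and $q^T\in C$. We may assume that $\mathcal F$ is nonempty. Let $K$ be its intersection, and put $K'=K\cap R$.

For $T\in\mathcal F$ we have $T\setminus K\subset R$, so (3) and (4) give $|T\setminus K|\le h$. The conditional probability is therefore at most

$$\Pr\{K'\subset S,\ |S\cap R|\le|K'|+h\}. \tag{5}$$

In case (i), this is at most $2^{-\nu}\sum_{i\le h}\binom ni$.

In case (ii), if $|K'|\ge\beta n$, it is at most $p^{\beta n}$. Otherwise the event in (5) implies $|S\cap R|\le p|R|-\beta n$. By Hoeffding's inequality, this has probability at most $\exp(-2\beta^2n)$. Averaging over $U$ completes the proof. ∎

Comparing $ax/2$ with each term on the right of (4) shows that one valid choice is

$$h=\max\{2/a,\ 16\rho^4/a^2\}. \tag{6}$$

The next lemma supplies the tests for our upper bounds.

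**Lemma 3.** *Let $\|E\|\le\rho\le1/2$. Write $y=-q$ and $v=y^+$. For $j\in N$ and $K\subset N$, put*
$$f_{jK}(q)=y_j+\sum_{i\in K}E^-_{ji}y_i-(E^+v)_j-2\rho^2\|v\| .$$
*Then $(\{q:f_{jK}(q)>0\},j)$ is a convex test.*

**Proof.** The function $f_{jK}$ is concave. By (2), $\|z-v\|\le\rho\|z\|$. Hence $\|z\|\le2\|v\|$ and $\|z-v\|\le2\rho\|v\|$. It follows that
$$(y-Ez)_j\ge y_j-(Ev)_j-2\rho^2\|v\|\ge f_{jK}(q).$$
If the last number is positive, then $z_j>0$ by (2). ∎

### 2.3. Bounds on the number of tests

**Theorem 1.** *Fix $c>0$.*

(a) *If $c<2$, then $\tau(n,c)=n$ for all large $n$.*

(b) *If $c>2$, there is $\gamma>0$ such that $\tau(n,c)\ge2^{\gamma n}$ for all large $n$.*

**Proof.** Put $\rho=c/\sqrt n$.

(a) Let $M\in\mathcal M(n,c)$. The matrix $E^++E^-$ has the same Frobenius norm as $E$, which is at most $\rho\sqrt n=c$. Since $2E^+=(E^++E^-)+E$, we get $\|E^+\|\le(c+\rho)/2$. If $q\not\ge0$, then $v\ne0$, and
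$$\sum_jv_jf_{j\emptyset}(q)\ge\Big(1-\frac{c+\rho}2-\frac{2c^2}{\sqrt n}\Big)\|v\|^2 .$$
The coefficient is positive for large $n$. So the $n$ tests given by the $f_{j\emptyset}$ are complete.

(b) By the prime number theorem for arithmetic progressions, there is a prime $P\equiv1\pmod4$ with $n\le P=(1+o(1))n$. Paley's matrix [14] has entries $W_{xy}=\chi(x-y)$, where $\chi$ is the quadratic character modulo $P$. It is symmetric, has zero diagonal and $(P-1)/2$ entries $-1$ in each row, and satisfies $W^2=PI-ee^T$.

Let $E$ be a principal submatrix of $W$ of order $n$, multiplied by $a=c/\sqrt{nP}$. Then $M\in\mathcal M(n,c)$ and $a=(c-o(1))/n$. In Lemma 2 we may take $\nu=(1/2-o(1))n$.

Fix $\sigma$ with $1/c<\sigma<1/2$, and put $h=\sigma n$. For large $n$ and $x>h$,
$$ax-2\rho^2\sqrt x\ge h\big(a-2\rho^2/\sqrt h\big)=\sigma c-o(1)>1,$$
so (4) holds. Fix $p<1$ and $\beta>0$ with $p/2>\sigma+2\beta$. Lemma 2(ii) now applies, with $\pi=1-(1-p)^n$. ∎

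To approach $2^n$, we need almost all entries of each row to be negative. The few positive entries must then keep $\|E\|$ small, and we place them on the edges of an expander graph.

**Theorem 2.** *There are absolute constants $c_0,\gamma_1,\gamma_2>0$ with the following properties. Let $\delta=((\log c)/c)^{2/3}$.*

(a) *If $c_0\le c\le n^{3/10}$, then $\log\tau(n,c)\ge(1-\gamma_1\delta)n$.*

(b) *If $c_0\le c\le n^{1/5}$, then $\log\tau(n,c)\le(1-\gamma_2\delta)n$.*

*In particular, for every large $n$ there is a matrix with unit diagonal, $\|M-I\|\le n^{-1/5}$ and $\tau(M)\ge2^{n-O(n^{4/5}\log^{2/3}n)}$.*

**Proof.** We take $c_0$ large, which makes $n$ large and $\delta$ small. Put $\rho=c/\sqrt n$, and note that $c\sqrt\delta=(\log c)/\delta$.

(a) Choose $Q=2^l$ with $1/\delta\le Q<2/\delta$, and then $D=4^s$ with $n\le QD<4n$. Since $Q^3\le c^2\le n$, we have $l\le s$.

Let $F$ be the field of order $2^s$, and let $\eta:F\to\mathbb Z_2^l$ be additive and onto. In the group $G=F\times F\times\mathbb Z_2^l$ of order $QD$, consider the $D$-element set
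$$X=\{(x,y,\eta(xy)):x,y\in F\}.$$
This is the graph of a standard perfect nonlinear function; see Nyberg [13]. Define a symmetric matrix indexed by $G$ by
$$W_{gg'}=\mathbf 1_X(g+g')-1/Q .$$

The characters of $G$ form a basis of eigenvectors of $W$. The trivial character has eigenvalue 0. Any other character $(\psi_1,\psi_2,\psi_3)$ has eigenvalue
$$\sum_{x,y\in F}\psi_1(x)\psi_2(y)\psi_3(\eta(xy)).$$
This is 0 if $\psi_3$ is trivial. Otherwise, as $x$ varies, the maps $y\mapsto\psi_3(\eta(xy))$ run through all characters of $F$. The sum over $y$ then vanishes for all but one $x$, and the eigenvalue is $\pm2^s$. Hence $\|W\|=\sqrt D$.

Replace the diagonal of $W$ by zeros, which leaves the norm at most $2\sqrt D$. Take a principal submatrix of order $n$ and multiply it by $\rho/(2\sqrt D)$ to obtain $E$. Then $M\in\mathcal M(n,c)$. Each row has at least $\nu=n-D\ge(1-4\delta)n$ entries equal to $-a$, where
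$$a=\frac{\rho}{2Q\sqrt D}\ge\frac{c\sqrt\delta}{6n}=\frac{\log c}{6\delta n}.$$

The ratio of the second term in (6) to the first is
$$\frac{8\rho^4}{a}\le\frac{48\,c^{10/3}}{n\log^{1/3}c}\le48 .$$
Thus (4) holds with $h=576\,\delta n/\log c$. Since $\log((\log c)/\delta)\le\log c$, we have $H(h/n)=O(\delta)$. Lemma 2(i), with $\pi\ge1/2$, proves (a). Taking $c=n^{3/10}$ gives the last assertion of the theorem.

(b) Let $M\in\mathcal M(n,c)$, and let $V$ be the set of rows of $E$ with at least $\delta n$ positive entries. First take all the tests $f_{jK}>0$ with $j\in V$. Only the elements $i\in K$ with $E_{ji}<0$ affect $f_{jK}$, so there are at most $n2^{(1-\delta)n}$ such tests.

Suppose that $q\not\ge0$ passes none of them, and let $S$ be the support of $v=(-q)^+$. For $j\in S$ and $K\subset S$,

$$f_{jK}(q)=v_j-(Ev)_j-2\rho^2\|v\|-\sum_{i\in S\setminus K}E^-_{ji}v_i. \tag{7}$$

Taking $K=S$ and $j\in V\cap S$ gives $\|v_V\|\le\sigma\|v\|$, where
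$$\sigma=\rho+2\rho^2\sqrt n\le3c^2/\sqrt n\le3c^{-1/2}\le\sqrt\delta\le1/4 .$$
Let $u$ be $v$ with its coordinates in $V$ replaced by zeros.

By the Cauchy–Schwarz inequality, each row of $E^+$ outside $V$ has sum at most $\rho\sqrt{\delta n}=c\sqrt\delta$. The principal submatrix of $E^+$ on $N\setminus V$ therefore has norm at most $c\sqrt\delta$. The Frobenius bound also gives $\|E^+\|\le c$. Hence the nonnegative weights $\omega_i=(u^TE^-)_iv_i$ satisfy
$$\sum_{i\in S}\omega_i=u^TE^+v-u^TEv\le(c\sqrt\delta+c\sigma+\rho)\|v\|^2\le3c\sqrt\delta\,\|v\|^2 .$$
From (7), for $K\subset S$,
$$\sum_ju_jf_{jK}(q)\ge(1-\sigma^2-\sigma)\|v\|^2-\sum_{i\in S\setminus K}\omega_i .$$
So $f_{jK}(q)>0$ for some $j$ whenever

$$K\subset S\quad\text{and}\quad\sum_{i\in S\setminus K}\omega_i\le\|v\|^2/2. \tag{8}$$

It remains to find a small family $\mathcal K$, independent of $q$, that always contains such a $K$. Put into $\mathcal K$ all sets with fewer than $n/4$ elements. There are at most $2^{0.82n}$ of them, and they settle the case $|S|<n/4$.

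If $|S|\ge n/4$, let $U$ consist of the $\lceil|S|/2\rceil$ elements of $S$ of least weight. Then $|U|\ge n/8$, and each element of $U$ has weight at most $24c\sqrt\delta\,\|v\|^2/n$. Deleting from $S$ any
$$\ell=\Big\lfloor\frac{n}{48c\sqrt\delta}\Big\rfloor\ge\frac{\delta n}{96\log c}$$
elements of $U$ therefore gives a set satisfying (8).

For every pair $U\subset S\subset N$ with $|U|\ge n/8$, the number of sets obtainable by such a deletion is at least
$$\Big(\frac n{8\ell}\Big)^{\ell}\ge c^{2\ell/3}\ge2^{\delta n/144}.$$
Draw $\lceil2n\,2^{n-\delta n/144}\rceil$ independent uniform subsets of $N$. There are at most $3^n$ pairs $(U,S)$, so the probability that the sample misses all the sets belonging to some pair is at most $3^n\exp(-2n)<1$. Add a successful sample to $\mathcal K$.

The tests with $j\in V$, together with those having $K\in\mathcal K$, are complete. Their number is at most
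$$n\big(2^{(1-\delta)n}+2^{0.82n}+2n\,2^{n-\delta n/144}+1\big).$$
Since $\delta n\ge n^{13/15}$, this proves (b). ∎

The experiments in [12] use matrices with independent uniform entries. Such cones also need exponentially many tests.

**Theorem 3.** *Let the entries of $A$ be independent and uniform on $[-1/2,1/2]$. There is an absolute constant $\gamma>0$ such that $\tau(A^TA)\ge2^{\gamma n}$ with probability tending to 1.*

**Proof.** Almost surely $A$ is nonsingular. Rescale its entries to have variance $1/n$, which does not change $\tau$.

We use the restricted isometry theorem [18, Theorem 5.65]. For this distribution, it provides absolute constants $C_1,C_2>0$ with the following property. If $0<\rho<1$, $1\le k\le n$ and $n\ge C_1\rho^{-2}k(1+\ln(n/k))$, then, with probability at least $1-2\exp(-C_2\rho^2n)$, all sets $S$ with $|S|\le k$ satisfy $\|E_{SS}\|\le\rho$.

For small fixed $p$, we may therefore take $k=\lfloor2pn\rfloor$ and $\rho^2=O(p\log(1/p))$. Fix $p$ so small that $\rho\le1/2$ and $64\rho^4\le p/50$. On the restricted isometry event, the number $\pi$ of Lemma 2 tends to 1.

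Put $a=1/(2\sqrt n)$, and condition on a column $A_j$ with $\|A_j\|^2\ge1/2$. The entries $M_{ji}$, $i\ne j$, are then independent and symmetric about zero. Their variance is $s^2\ge1/(2n)$, and their fourth moment is at most $3s^4$. The Paley–Zygmund inequality gives $\Pr\{M_{ji}^2\ge s^2/2\}\ge1/12$. Hence $\Pr\{M_{ji}\le-a\}\ge1/24$.

Apply Hoeffding's inequality to the column norms and to the numbers of such entries, and take a union bound over $j$. With probability tending to 1, we may take $\nu=n/25$.

For large $n$, (6) gives $h=\max\{4\sqrt n,\,64\rho^4n\}\le pn/50$. Lemma 2(ii) applies with $\beta=p/100$. ∎

### 2.4. Discussion

Consider any decision tree that branches on signs of affine functions of $b$ and names a critical index whenever one exists, reporting otherwise that there is none. Each leaf naming an index is a convex test, so there are at least $\tau(M)$ leaves. The same bound holds for a table of convex regions labelled by indices. For the cones at the end of Theorem 2, a table for one index thus has the same exponential size as the table of all $2^n$ solution faces. In particular, the $n2^{n-1}$ tests obtained from [12] cannot in general be replaced by $(2-\varepsilon)^n$ convex tests, for any fixed $\varepsilon>0$.

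These are bounds on the number of tests, not on running time. When $\|E\|\le1/2$, iterating (2) from zero $O(\log n)$ times gives a vector whose largest coordinate has a critical index. Note also that Theorem 3 concerns a random cone and all vectors $b$. It makes no claim about a random $b$. The boundary case $c=2$ of Theorem 1 remains open.

## 3. Polynomial tests

We now drop convexity and allow ill-conditioned cones. A *parametric problem* is a family $(q(t),M)$ with $M$ symmetric positive definite and $q(t)$ affine in $t\in\mathbb R$. Write $(w(t),z(t))$ for its solution and $J(t)$ for its set of critical indices. It is *nondegenerate* at $t$ if $w(t)+z(t)>0$.

### 3.1. Some results

Let $\phi(x)=2|x|-1$, with iterates $\phi^j$. Divide $[-1,1]$ into $2^m$ equal intervals, called the *intervals of level $m$*. By induction, $\phi^m$ maps each of them affinely onto $[-1,1]$. In the interior of each, the signs of $t,\phi(t),\dots,\phi^{m-1}(t)$ are constant and nonzero. Every sign pattern belongs to exactly one interval.

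Define affine functions of $(z,t)\in\mathbb R^m\times\mathbb R$ by
$$x_0=t,\qquad x_j=4z_j-2x_{j-1}-1 .$$

Lemma 4 is a form of the known long path constructions [7, 9, 11]. Iterated folding is also used by Telgarsky [17], and Fearnley et al. [5] use geometrically decreasing weights to encode a circuit in a quadratic program. The additional step we need is Lemma 5, which lets a rapidly oscillating quantity move all the critical indices at once.

**Lemma 4.** *Let $T$ be a finite set of interior points of intervals of level $m$. There is a parametric problem of order $m$, nondegenerate on $T$, such that for $t\in T$ we have $J(t)=\{j:\phi^{j-1}(t)>0\}$, and each $x_j(z(t),t)$ is as close as desired to $\phi^j(t)$.*

**Proof.** Write the vector with coordinates $z_j-x_{j-1}(z,t)$ as $Bz+g(t)$. The matrix $B$ is lower triangular with unit diagonal. Since $4x^+-2x-1=\phi(x)$, the choice $z_j=\phi^{j-1}(t)^+$ gives
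$$x_j=\phi^j(t),\qquad (Bz+g(t))_j=\phi^{j-1}(t)^- .$$
For $t\in T$, this is a nondegenerate complementary solution of $(g(t),B)$.

Put $\Theta=\operatorname{diag}(\theta,\theta^2,\dots,\theta^m)$, $M=B^T\Theta B$ and $q(t)=B^T\Theta g(t)$. Then
$$\Theta^{-1}(Mz+q(t))=(\Theta^{-1}B^T\Theta)(Bz+g(t)),$$
and $\Theta^{-1}B^T\Theta\to I$ as $\theta\downarrow0$. All principal submatrices of $B$ are nonsingular. For small $\theta$, the same complementary basis therefore remains feasible and nondegenerate at each $t\in T$, and its $z$-part tends to the vector above. ∎

**Lemma 5.** *Let a parametric problem of order $m$ be nondegenerate on a finite set $T$. Let $s(z,t)$ be affine. Suppose that for each $t\in T$ there is $\lambda(t)\in\{1,\dots,k\}$ with $|s(z(t),t)-\lambda(t)|<1/2$.*

*Then there is a parametric problem of order $km$, in variables $\zeta_{jl}$, that is nondegenerate on $T$ and has critical set $J(t)\times\{\lambda(t)\}$ at each $t\in T$. At these points the sums $\sum_l\zeta_{jl}$ can be made as close as desired to $z_j(t)$.*

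**Proof.** Put $u_j=\sum_l\zeta_{jl}$, and minimize over $\zeta\ge0$ the function
$$\Phi=\tfrac12u^TMu+q(t)^Tu+\varepsilon^2\sum_{j,l}\zeta_{jl}\big(l^2-2l\,s(u,t)\big)+\tfrac12\varepsilon^3\|\zeta\|^2 .$$
Its linear part is affine in $t$. Its quadratic part does not depend on $t$ and is at least
$$\alpha\|u\|^2-\beta\varepsilon^2\|u\|\|\zeta\|+\tfrac12\varepsilon^3\|\zeta\|^2,$$
where $\alpha,\beta>0$ do not depend on $\varepsilon$. This is positive definite when $\beta^2\varepsilon<2\alpha$. The optimality conditions then form a parametric problem, with complementary variables
$$\omega_{jl}=\frac{\partial\Phi}{\partial\zeta_{jl}}=(Mu+q(t))_j+\varepsilon^2g_j(\zeta)+\varepsilon^2(l^2-2ls)+\varepsilon^3\zeta_{jl}.$$
Here $g_j$ is linear and does not depend on $l$.

Fix $t\in T$ and write $\lambda=\lambda(t)$. Set $\zeta$ to zero outside $J(t)\times\{\lambda\}$, and solve the equations $\omega_{j\lambda}=0$ for $j\in J(t)$. At $\varepsilon=0$, this is the nonsingular system that defines $z(t)$. Hence $u\to z(t)$ as $\varepsilon\downarrow0$.

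For small $\varepsilon$, it follows that $\zeta_{j\lambda}>0$ for $j\in J(t)$. For $j\notin J(t)$, we have $\omega_{jl}\to w_j(t)>0$. Finally, for $j\in J(t)$ and $l\ne\lambda$,
$$\omega_{jl}=\omega_{jl}-\omega_{j\lambda}=\varepsilon^2\big((l-s)^2-(\lambda-s)^2\big)-\varepsilon^3u_j .$$
This is positive for small $\varepsilon$, because $\lambda$ is the unique integer nearest to the limit of $s$. We have thus found the solution. Since $T$ is finite, one $\varepsilon$ serves all its points. ∎

### 3.2. Lines on which no index persists

**Theorem 4.** *Let $m\ge1$ and $k\ge2$.*

(a) *There is a parametric problem of order $km$ with $2^m-1$ disjoint closed parameter intervals, each containing $k$ points whose critical sets are nonempty and pairwise disjoint.*

(b) *There is a parametric problem of order $4m$ with $2^{m-1}$ disjoint closed parameter intervals, on each of which every index is critical at one point and noncritical at another.*

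**Proof.** (a) In each interval of level $m$, take the $k$ points at which $(k+1)(\phi^m(t)+1)/2$ equals $1,\dots,k$. Apply Lemma 4, and then Lemma 5 with $s=(k+1)(x_m+1)/2$.

The $k$ points of one interval now have critical sets $J\times\{1\},\dots,J\times\{k\}$. The set $J$ is empty for only one interval. In each of the others, take the convex hull of the $k$ points.

(b) In each interval of level $m-1$, take the four points at which $\phi^{m-1}(t)$ equals $-3/4,-1/4,1/4,3/4$. The corresponding values of $\phi^m(t)$ are $1/2,-1/2,-1/2,1/2$.

Apply Lemma 4, and then Lemma 5 with $k=2$ and $s=x_{m-1}+3/2$. This gives a problem $(q'(t),M')$ with critical sets $J(t)\times\{\lambda\}$.

Interchange its two sets of variables by passing to $(-M'^{-1}q'(t),M'^{-1})$. By nondegeneracy, this complements the critical sets at the chosen points. The quantity $x_m(u,t)+3/2$ is affine in the new variables and $t$. At each chosen point it is as close as desired to an integer $\lambda'\in\{1,2\}$. Apply Lemma 5 again with this quantity.

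In the resulting problem, the index $(j,l,l')$ is critical exactly when $(j,l)\notin J(t)\times\{\lambda\}$ and $l'=\lambda'$. The four points of an interval realize all four pairs $(\lambda,\lambda')$. So the index is critical at the point with $\lambda\ne l$ and $\lambda'=l'$, and noncritical at the points with $\lambda'\ne l'$. ∎

An *$(r,\Delta)$-procedure* for $M$ works on every input $q$ in at most $r$ rounds. In each round it learns the signs of some polynomials in $q$ whose degrees sum to at most $\Delta$. The polynomials and the final output may depend in any deterministic way on $M$ and on the signs already learned.

**Corollary.** *For $n\ge k\ge2$, there is a symmetric positive definite matrix of order $n$ with the following property. If an $(r,\Delta)$-procedure outputs, for every $q\not\ge0$, a list of fewer than $k$ indices containing a critical index, then*

$$(2\Delta+1)^r\ge2^{\lfloor n/k\rfloor}. \tag{9}$$

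*If $4$ divides $n$, there is also a matrix of order $n$ for which always naming an index together with its status, critical or noncritical, requires $(2\Delta+1)^r>2^{n/4-1}$.*

**Proof.** Use Theorem 4(a) with $m=\lfloor n/k\rfloor$. Pad the matrix to order $n$ with an identity block, and put $q_j=1$ in the added coordinates.

On the line $q(t)$, the polynomials of one round that do not vanish identically have at most $\Delta$ roots in all. A round therefore divides any interval into at most $2\Delta+1$ intervals of constant signs, where single points count as intervals. Consequently the line splits into at most $(2\Delta+1)^r$ intervals of constant output.

A list of fewer than $k$ indices cannot meet $k$ disjoint sets. So none of the $2^m-1$ disjoint intervals of Theorem 4(a) lies within one interval of constant output. There must then be at least $2^m$ intervals of constant output, which proves (9). The second assertion follows in the same way from Theorem 4(b). ∎

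### 3.3. Discussion

With $k=2$ and $r=1$, the corollary shows that any fixed collection of polynomials whose signs determine a critical index of this cone has total degree at least $(2^{\lfloor n/2\rfloor}-1)/2$.

For adaptive methods, suppose that a round examines $P$ faces. For each face it reads the signs of the coefficients of the projection $\bar x$, and the signs of $A_j^T(b-\bar x)$ for the other generators. Then $\Delta\le nP$, so at least
$$\frac{\lfloor n/2\rfloor}{\log(2nP+1)}$$
rounds are needed in the worst case before the first critical index is known. Accepting a list of a bounded number of candidates changes this bound only by a constant factor.

The passage from parametric complexity to parallel time follows Mulmuley [10], and it also covers the nonlinear two-dimensional projections of [12]. Suppose that $P$ processors each perform one real arithmetic operation or comparison per step. During $r$ steps, every number computed is a quotient of polynomials in $q$ of degree at most $2^r$. We may therefore take $\Delta=2^{r+1}P$, and (9) gives
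$$r(r+\log P+3)\ge\lfloor n/2\rfloor .$$
With polynomially many processors in this model, finding one critical index takes $\Omega(\sqrt n)$ steps in the worst case.

For convex tests, Theorem 2 determines the best exponential base to be 2. For the number of times a chosen critical index must change along a line, Theorem 4 places the base between $\sqrt2$ and 2. We leave its value open.
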